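\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\A}{\mathcal{A}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{A Constant Affine Term Can Make the Plant State Unbounded in Passivity-Based Model Reference Adaptive Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Disturbances are known to make the gains of a model reference adaptive controller drift. We prove that a constant input can make the plant state itself unbounded, in continuous time, with full state feedback and no unmodelled dynamics. For open sets of stable fourth-order plants and of reference models, with zero reference, an arbitrarily small nonzero affine term drives the loop from rest into bursts whose height grows like $t^{1/6}$. This holds for both integral and proportional-integral adaptation. For proportional-integral adaptation and zero reference, no piecewise affine plant in control canonical form gives faster growth, even along sliding solutions. Adding a small leakage $\ell$ to this law leaves, in our examples, a peak of exact order $\ell^{-1/6}$.
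\end{abstract}

\section{Introduction}
A model reference adaptive loop is the feedback connection of a passive estimator and a strictly positive real system. As di Bernardo, Montanaro, Ortega and Santini point out in \cite{source}, this gives $\mathcal L_2$ stability but no guarantee against a constant input. They therefore add integral actions to the hybrid controller of \cite{tac13}, and prove convergence for piecewise affine (PWA) plants. Their evidence that something can go wrong without these actions is a planar system which is not a model reference loop. It remains to decide whether an affine term only defeats the stability proof, or can really make the plant state diverge.

The simplest example suggests the former. In $\dot x=-kx+d$, $\dot k=x^2$, with constant $d\ne0$, the gain diverges but the state tends to zero. Moreover, the error fed to the estimator is always a minimum phase output of relative degree one, so large gains may be expected to be harmless.

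The lack of robustness of adaptive laws has a long history; see \cite{history,kk}. Egardt \cite{egardt} obtained instability with specially constructed bounded disturbances, Narendra and Annaswamy \cite{na} proved divergence of the gains, and the examples of Rohrs et al.\ \cite{rohrs} rely on unmodelled dynamics. The cycle of drift, loss of stability and recovery is the bursting described by Anderson \cite{anderson}. It was studied for a first-order discrete-time loop in \cite{ep} and for laws with leakage in \cite{hsu}. Tsakalis \cite{tsakalis} derived lower bounds on the bursts caused by worst-case perturbations. We know of no earlier proof that the state of the continuous-time passivity-based loop can be unbounded when the only imperfection is a constant input.

The aim of this paper is to give such a proof. We exhibit open sets of stable fourth-order plants and of reference models for which, with zero reference and starting from rest, an arbitrarily small affine term produces bursts of height $t^{1/6}$. We also prove a matching upper bound for the hybrid proportional-integral regulator of any order. The two results determine how the peak depends on a small leakage in these examples.

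The proof follows one solution through infinitely many bursts. Between bursts a gain drifts and a pair of poles crosses the imaginary axis. The state reacts only after a long delay, an effect discovered by Shishkova \cite{shishkova} and explained by Neishtadt \cite{neishtadt}. The burst then moves these poles onto a lightly damped pair of zeros of the adaptation error. We show that this returns the loop to its previous configuration on a larger scale.

\section{Problem statement and definitions}
We identify $k\in\R^n$ with the polynomial $k(s)=k^Tv(s)$, where $v(s)=(1,s,\dots,s^{n-1})^T$. The companion matrix with last row $-k^T$ is denoted by $\A(k)$; its characteristic polynomial is $s^n+k(s)$. The vectors $e_j$ form the standard basis, and $|\cdot|$ is the Euclidean norm.

Let $\Omega_0,\dots,\Omega_{M-1}$ be a partition of $\R^n$ by smooth boundaries, with indicator functions $\sigma_i$. The plant is
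\begin{equation}\label{plant}
\dot x=\A(a_i)x+e_n(bu+d_i)\quad\text{if }x\in\Omega_i,
\end{equation}
where $a_i\in\R^n$, $d_i\in\R$ and $b>0$ are unknown. The reference model is linear, with matrix $\widehat A=\A(\widehat a)$. Throughout the paper its input and initial state are zero, so that the tracking error is $-x$.

\begin{assumption}\label{ass}
There are $P=P^T>0$ and $Q=Q^T>0$ with $P\widehat A+\widehat A^TP=-Q$.
\end{assumption}

We set $c=Pe_n$ and $y=c^Tx$. The problem is to decide whether $x$ stays bounded under the controller below and, if not, how fast it can grow.

\section{Control strategy and main results}
The control law is
\begin{equation}\label{law}
\begin{gathered}
u=-\Big(\theta_0+\beta yx+\sum_{j=1}^{M-1}\sigma_j\theta_j\Big)^Tx,\\
\dot\theta_0=\alpha yx-\ell\theta_0,\qquad
\dot\theta_j=\alpha'\sigma_jyx-\ell\theta_j\quad(j\ge1),
\end{gathered}
\end{equation}
with $\alpha,\alpha'>0$ and $\beta,\ell\ge0$. For $\ell=0$ this is the controller of \cite{source} without its added integral actions, that is, the controller of \cite{tac13}. If also $M=1$, it is Landau's proportional-integral law \cite{landau}, used in Minimal Control Synthesis \cite{mcs}; $\beta=0$ gives the usual Lyapunov law. The terms in $\ell$ are the leakage of \cite{ik}.

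Solutions are understood in the sense of Filippov \cite{filippov}. Thus \eqref{plant} and \eqref{law} hold almost everywhere, with the indicators replaced by weights $\sigma_i(t)\ge0$ of sum one. When $M=1$ we drop the index $0$.

\begin{theorem}\label{main}
Let $n=4$ and $M=1$. Fix $b,\alpha,D>0$, $\beta\ge0$ and $Q=Q^T>0$. There are a constant $C$ and nonempty open sets $\mathcal R,\mathcal K\subset\R^4$, whose elements have Hurwitz companion matrices, with the following property. Let $\widehat a\in\mathcal R$, $a\in\R^4$ and $0<|d|\le D$. Then, for all initial conditions in an open set containing
\[
\{(x,\theta):\ x=0,\ a+b\theta\in\mathcal K\},
\]
the following statements hold.
\begin{enumerate}
\item[(i)] If $\ell=0$, then for all sufficiently large $t$
\[
C^{-1}\le\frac{\max_{\tau\le t}|x(\tau)|}{(d^2t)^{1/6}}\le C,
\qquad
C^{-1}\le\frac{|\theta(t)|}{(d^2t)^{1/3}}\le C.
\]
\item[(ii)] For all sufficiently small $\ell>0$, $\ \sup_{t\ge0}|x(t)|\ge C^{-1}(d^2/\ell)^{1/6}$.
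\end{enumerate}
In particular, this applies to every plant $a\in\mathcal K$ started from $x(0)=\theta(0)=0$.
\end{theorem}

\begin{theorem}\label{upper}
Let $n$ and $M$ be arbitrary, let Assumption \ref{ass} hold, and let $\ell P\le Q$. Put $t_\ell=\min(t,1/\ell)$, with $t_\ell=t$ if $\ell=0$. Every maximal Filippov solution of \eqref{plant}, \eqref{law} exists for all $t\ge0$ and satisfies
\[
|x(t)|+\sum_j|\theta_j(t)|\le C(1+t_\ell)^{1/3}.
\]
If $\beta>0$, then $|x(t)|\le C(1+t_\ell)^{1/6}$. If $\ell=0$, then $\int_0^t|x|^2\le C(1+t)^{1/3}$. The constant $C$ depends on the plant, the tuning and the initial condition, but not on $t$ or $\ell$.
\end{theorem}

\subsection*{Remarks}
\begin{itemize}
\item A plant $a\in\mathcal K$ has a bounded state when $u=0$. By \cite{source}, its state tends to zero under the extended controller. Under \eqref{law} with $\ell=0$ it is unbounded. The extension in \cite{source} therefore removes an actual instability.
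\item For $\beta>0$ the two theorems match: $t^{1/6}$ is the fastest possible growth, and the peak in Theorem \ref{main}(ii) has exact order $\ell^{-1/6}$ as $\ell\to0$.
\item By Theorem \ref{upper}, the time average of $|x|^2$ tends to zero along the unbounded solutions. A mean-square criterion does not detect the instability.
\item The examples are explicit. For $\eps$ small and then $\kappa$ large, one may take
\[
c(s)=(s^2+2\eps^2s+1)(s+1),\qquad a(s)=\kappa\,(s^2+2\eps^2s+1)(1+\eps s).
\]
Thus the plant is stiff and lightly damped, and $c$ has lightly damped zeros. We do not claim instability for every tuning, or that four is the least possible order. The proof uses that $d$ is exactly constant, and it does not cover added noise.
\end{itemize}

\section{Proof of instability}
This section proves Theorem \ref{main}. We analyse a burst and the quiet phase that precedes it, and then combine them into a return map.

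\subsection{Preliminaries}
The reference model enters the loop only through $c$. The following standard fact allows us to choose $c$ directly.

\begin{lemma}\label{weights}
Under Assumption \ref{ass}, $c_n>0$ and $c(s)$ is Hurwitz. Conversely, for any $Q=Q^T>0$, every such $c$ arises from some Hurwitz $\A(\widehat a)$.
\end{lemma}
\begin{proof}
Put $\widehat p(s)=s^n+\widehat a(s)$, so that $\widehat Av(s)=sv(s)-\widehat p(s)e_n$. We have $c_n=P_{nn}>0$. If $c(\lambda)=0$ and $v=v(\lambda)$, the Lyapunov equation gives $2\re\lambda\;v^*Pv=-v^*Qv$, so $\re\lambda<0$. It also gives
\begin{equation}\label{bez}
c(s)\widehat p(-s)+c(-s)\widehat p(s)=v(-s)^TQv(s).
\end{equation}
Conversely, let $c$ be given. The map $k\mapsto c(s)k(-s)+c(-s)k(s)$ is injective on polynomials of degree less than $n$, because $c(s)$ and $c(-s)$ are coprime. By dimension, some such $k$ is mapped to the right side of \eqref{bez}. Then $\re(k/c)>0$ on the imaginary axis, hence on the closed right half-plane. So $\widehat p=sc/c_n+k$ is Hurwitz, and it satisfies \eqref{bez}. For this $\widehat p$, equation \eqref{bez} has only one solution $c$ of degree less than $n$, again by coprimeness. Hence $Pe_n=c$.
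\end{proof}

Now let $n=4$, $M=1$ and $K=a+b\theta$. Multiply $x$, $d$ and $D$ by $\sqrt{b\alpha}$, and divide $\beta$ by $\alpha$. The loop becomes
\begin{equation}\label{loop}
\dot x=\A(K)x+e_4\big(d-\beta y|x|^2\big),\qquad \dot K=yx-\ell(K-a).
\end{equation}
We choose three parameters in this order: $\eps>0$ small, $\eta>0$ small, and $\kappa$ large. In this section the constants $C$ and those in $O(\cdot)$ depend only on $\beta$. A subscript $\eps$ allows dependence on $\eps$ and $D$ as well. The symbol $o(1)$ refers to $\kappa\to\infty$ with $\eps,\eta$ fixed.

Put
\[
m(s)=s^2+2\eps^2s+1,\qquad c^0(s)=(s+1)m(s).
\]
Then $c^0=m_1+m_2$, where $m_1=(1,2\eps^2,1,0)^T$ and $m_2=(0,1,2\eps^2,1)^T$. For a normalized gain $G=(g_1,\dots,g_4)^T$ we use the linear coordinates $f_0,f_1,\rho=(\rho_1,\rho_2)^T$ defined by
\begin{equation}\label{coord}
G(s)=m(s)(f_0+\eps f_1s)+\eps(\rho_1+\rho_2s).
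\end{equation}
Let $G_{\vartheta,r}(s)=m(s)(1+\eps\vartheta s)+\eps r$, and let
\[
\mathcal G=\{G:\ |f_0-1|\le10\eps,\ \tfrac12\le f_1\le10,\ |\rho|\le10\}.
\]
A cubic $G\in\mathcal G$ has the simple roots $\lambda=i+O(\eps)$, $\bar\lambda$, and $\lambda_3=-(1+O(\eps))/(\eps f_1)$. The growth rate $\gamma(G)=2\re\lambda$ satisfies
\begin{equation}\label{gamma}
\gamma(G)=-\eps\rho_2(1+O(\eps))+\eps^2(f_1\rho_1-2)+O(\eps^3).
\end{equation}
To see this, write $G=(s^2-\gamma s+|\lambda|^2)(f+\eps f_1s)$ and $\tilde\gamma=\gamma+2\eps^2=O(\eps)$. Comparison with \eqref{coord} gives
\[
f=f_0+\eps f_1\tilde\gamma,\qquad
(|\lambda|^2-1)f=\eps(\rho_1-f_1\tilde\gamma),\qquad
\tilde\gamma(f-2\eps^3f_1)=\eps f_1(|\lambda|^2-1)-\eps\rho_2,
\]
and \eqref{gamma} follows.

Let $\mathcal E(G)=\{\re(zv(\lambda)):z\in\mathbb C\}$. On this plane $G^TX=0$. For $X\in\R^4$, expand $(X_1,X_2,X_3)$ in the vectors $(1,s,s^2)$ with $s=\lambda,\bar\lambda,\lambda_3$, and let $Z_G(X)$ be the first coefficient. The Lagrange polynomial of the node $\lambda$ is $(s+i)/(2i)+O(\eps)$, so $Z_G(X)=(X_1-iX_2)/2+O(\eps|X|)$. Consequently
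\begin{equation}\label{cone}
\tfrac15|X|\le|Z_G(X)|\le\tfrac35|X|\quad\text{on}\quad
\mathcal C=\{X:\ |X|<2|(X_1,X_2)|\}.
\end{equation}

\subsection{Evolution during a burst}
Put $x=\sqrt\kappa X$, $K=\kappa G$ and $Y=c^TX$. Then \eqref{loop} reads
\begin{equation}\label{scaled}
\begin{gathered}
\dot X_j=X_{j+1}\ \ (j\le3),\qquad \kappa^{-1}\dot X_4=-F(X,G)+d\kappa^{-3/2},\\
\dot G=YX-\ell(G-a/\kappa),\qquad F(X,G)=G^TX+\beta Y|X|^2.
\end{gathered}
\end{equation}
We first study the limit system
\begin{equation}\label{limit}
\dot X_j=X_{j+1}\ \ (j\le3),\qquad \dot G=YX,\qquad F(X,G)=0,\qquad c=c^0.
\end{equation}
It is a smooth differential equation on the part of $\{F=0\}$ where $\partial F/\partial X_4>0$.

\begin{lemma}\label{burst}
Let $\vartheta\in[\frac34,\frac54]$ and $r\in[3,6]$. Suppose that at $t=0$
\[
F=0,\qquad |G-G_{\vartheta,r}|\le\eps^3,\qquad 0<|X|\le\eps^2,\qquad \dist(X,\mathcal E(G))\le\eps^2|X|.
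\]
Then the solution of \eqref{limit} exists for all $t\ge0$, with $G\in\mathcal G$, $X\in\mathcal C$ and $\partial F/\partial X_4\ge\eps/4$. Moreover $X\to0$,
\[
\max_{t\ge0}|X|^2=\eps r(1+e^{-\pi})+O(\eps^2),
\]
and $G$ tends to a limit $G_\infty$ with coordinates
\begin{equation}\label{after}
f_0=1+\frac{\eps r}2+O(\eps^2),\qquad f_1=\vartheta+\frac{\eps r^2}8+O(\eps^2),\qquad \rho=O(e^{-1/(4\eps)}).
\end{equation}
\end{lemma}

\begin{proof}
Define
\[
\widehat X=X/\sqrt\eps,\qquad \xi=(\widehat X_1,\widehat X_2)^T,\qquad
q=m_1^T\widehat X/\eps,\qquad p=m_2^T\widehat X/\eps=\dot q,
\]
\[
E=|\xi|^2,\quad N=|\widehat X|^2,\quad \Lambda=|\rho||\xi|,\quad
J=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\quad L=I-J,\quad \psi=p+\rho^TJ\xi.
\]
System \eqref{limit} gives
\begin{gather}
(f_0+\eps\beta N)q+\eps(f_1+\beta N)p+\rho^T\xi=0,\label{constraint}\\
\dot\xi=J\xi+e_2(\eps q-2\eps^2\xi_2),\qquad \dot G=\eps^2(q+p)\widehat X.\label{xi}
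\end{gather}
At $t=0$ we have $f_0=1+O(\eps^3)$, $f_1=\vartheta+O(\eps^2)$, $\rho=(r,0)^T+O(\eps^2)$ and $0<E\le\eps^3$. Also $m(\lambda)=-\eps r+O(\eps^2)$, so the last hypothesis gives $p=-r\xi_2+O(\eps|\xi|)$. Thus $\psi=O(\eps\Lambda)$ initially. We work on the maximal interval on which
\begin{equation}\label{boot1}
G\in\mathcal G,\qquad \rho\ne0,\qquad 0<E\le10,\qquad |\psi|\le\Lambda.
\end{equation}

\emph{Step 1: elimination of $q$ and $p$.} We have $|p|\le2\Lambda$, and then $|q|\le4\Lambda$ by \eqref{constraint}. Hence $\widehat X=(\xi,-\xi)+O(\eps|\xi|)$, so $X\in\mathcal C$ and $N=2E(1+O(\eps))$. Since $\eps\rho_1=g_1-g_3+2\eps^2g_4$ and $\eps\rho_2=g_2-g_4-2\eps^2f_0$, equation \eqref{xi} gives
\begin{equation}\label{rho}
\dot\rho=\eps(q+p)\big(2\xi+O(\eps|\xi|)\big),\qquad
|\dot f_0|+|\dot f_1|+|\dot\Lambda|=O(\eps\Lambda).
\end{equation}
Differentiate \eqref{constraint}, using $\dot N=2\eps\widehat X_4\dot p+O(E)$. This yields
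\[
\eps\Theta\dot p=-\psi+O(\eps\Lambda),\qquad
\Theta=f_1+\beta N+2\eps\beta\widehat X_4(q+p)=\eps^{-1}\frac{\partial F}{\partial X_4}\in[\tfrac14,C].
\]
The derivative of $\rho^TJ\xi$ is $O(\Lambda)$. Therefore $\eps\Theta\frac{d}{dt}(\psi/\Lambda)=-\psi/\Lambda+O(\eps)$, and $\psi/\Lambda$ remains $O(\eps)$. With \eqref{constraint} we obtain
\begin{equation}\label{qp}
q=-\rho^T\xi+O(\eps\Lambda),\qquad p=-\rho^TJ\xi+O(\eps\Lambda).
\end{equation}

\emph{Step 2: averaging.} By \eqref{xi},
\begin{equation}\label{avg}
\xi\xi^T=\frac E2I+\dot W+O(\eps E),\qquad
W=\frac14\begin{pmatrix}-2\xi_1\xi_2&\xi_1^2-\xi_2^2\\ \xi_1^2-\xi_2^2&2\xi_1\xi_2\end{pmatrix}.
\end{equation}
By \eqref{xi}, \eqref{rho} and \eqref{qp},
\[
\dot\rho=-2\eps\xi\xi^TL\rho+O(\eps^2E|\rho|),\qquad
\dot E=-2\eps\xi_2\xi^T\rho-4\eps^2\xi_2^2+O(\eps^2E|\rho|).
\]
Introduce the time $\mu=\eps\int_0^tE$ and the variables
\[
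\widehat\rho=\rho+2\eps WL\rho,\qquad
\widehat E=E+2\eps e_2^TW\rho+4\eps^2W_{22}.
\]
They differ from $\rho$ and $E$ by a relative error $O(\eps)$, and \eqref{avg} gives
\begin{equation}\label{averaged}
\frac{d\widehat\rho}{d\mu}=-L\widehat\rho+O(\eps|\widehat\rho|),\qquad
\frac{d\widehat E}{d\mu}=-\rho_2-2\eps+O(\eps|\rho|+\eps^2).
\end{equation}
As $L+L^T=2I$, the first equation implies $|\widehat\rho|\le7e^{-3\mu/4}$. Variation of constants, followed by integration of the second equation, gives
\begin{align}
\rho&=re^{-\mu}(\cos\mu,-\sin\mu)^T+O(\eps e^{-\mu/2}),\label{rhosol}\\
E&=rH(\mu)-2\eps\mu(1+O(\eps))+O(\eps),\label{Esol}
\end{align}
where
\[
H(\mu)=\int_0^\mu e^{-s}\sin s\,ds=\tfrac12\big(1-e^{-\mu}(\cos\mu+\sin\mu)\big).
\]
Note that $C^{-1}\min(\mu^2,1)\le H(\mu)\le H(\pi)=(1+e^{-\pi})/2$. In particular $E<4$ and $\mu=O(1/\eps)$.

\emph{Step 3: the coordinates $f_0$ and $f_1$.} On $\mathcal G$,
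\[
m_1^TG=2f_0+\eps\rho_1+O(\eps^3),\qquad m_2^TG=\eps(2f_1+\rho_2)+4\eps^2+O(\eps^3).
\]
We have $m_1^T\dot G=\eps^3(q+p)q=O(\eps^3E|\rho|^2)$, so $m_1^TG$ changes by $O(\eps^2)$ in total. Also $m_2^T\dot G=\eps^3(q+p)p$. Using \eqref{qp}, \eqref{avg} and $\rho^TL^TJ^T\rho=|\rho|^2$, we get
\[
\frac d{dt}\big(m_2^TG-\eps^3\rho^TL^TWJ^T\rho\big)=\eps^3E|\rho|^2\big(\tfrac12+O(\eps)\big).
\]
By \eqref{rhosol}, $m_2^TG$ thus increases by $\eps^2r^2(1-e^{-2\mu})/4+O(\eps^3)$. Hence
\begin{equation}\label{fsol}
f_0=1+\frac\eps2(r-\rho_1)+O(\eps^2),\qquad
f_1=\vartheta-\frac{\rho_2}2+\frac{\eps r^2}8(1-e^{-2\mu})+O(\eps^2).
\end{equation}
By \eqref{rhosol}, $\rho_2\le6e^{-\pi}+O(\eps)<0.3$. So $0.55\le f_1\le5$ and $|f_0-1|\le7\eps$.

All the bounds in \eqref{boot1} have now been improved. Since $\log E$ and $\log|\rho|$ have bounded derivatives, neither $E$ nor $\rho$ vanishes in finite time. The solution therefore exists, and satisfies \eqref{boot1}, for all $t\ge0$.

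\emph{Step 4: the end of the burst.} The limit $\mu_\infty$ of $\mu$ is finite and $\dot E$ is bounded, so $E\to0$. Since $\dot G=O(E)$, the gain converges. Letting $t\to\infty$ in \eqref{Esol} leaves two possibilities:
\[
\mu_\infty=O(\sqrt\eps)\qquad\text{or}\qquad \mu_\infty=\frac r{4\eps}+O(1).
\]
Suppose the first holds. Then $d\widehat\rho_2/d\mu=-r+O(\sqrt\eps)<0$ throughout. Since $\widehat\rho_2(0)=O(\eps^2)$ and $\widehat\rho-\rho\to0$, we get $\rho_2(\infty)\le C\eps^2$. By \eqref{gamma} and $\vartheta r\ge9/4$,
\[
\gamma(G_\infty)\ge\eps^2(\vartheta r-2-C\sqrt\eps)>0.
\]
The constraint $F=0$ implies $G_\infty^TX/|X|\to0$. So, by \eqref{cone}, the logarithmic derivative of $Z_{G_\infty}(X)$ tends to $\lambda(G_\infty)$, whose real part is positive. This contradicts $X\to0$.

Hence the second possibility holds. Now \eqref{after} follows from \eqref{rhosol} and \eqref{fsol}. Finally $\max E=rH(\pi)+O(\eps)$ by \eqref{Esol}, and $|X|^2=2\eps E(1+O(\eps))$.
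\end{proof}

\subsection{Evolution between bursts}
Between bursts $x$ is close to $(d/K_1)e_1$, and $G=K/\kappa$ moves at a speed of order
\[
\nu=d^2/\kappa^3.
\]
From now on we assume
\begin{equation}\label{hyp}
0<|d|\le D,\qquad |c-c^0|\le\eps^4,\qquad \ell(1+|a|/\kappa)\le\eps^4\nu.
\end{equation}
The estimates will be uniform under these conditions. Note that $\nu=o(1)$.

The oscillation about the slow motion becomes exponentially small in $1/\nu$, so we need that motion to exponential accuracy. We use Neishtadt's iteration \cite{neishtadt}, and give the details because uniformity in $\eps$ and $\kappa$ is essential. For a function $h(G)$ with Jacobian $\partial h$, set
\[
\Phi_h=(c^Th)h-\frac\ell\nu\Big(G-\frac a\kappa\Big),\qquad x^s=\frac d\kappa h(G).
\]
On the graph $x=x^s$ we have $\dot G=\nu\Phi_h$. The failure of the graph to be invariant is measured by
\[
R=\A(\kappa G)x^s+e_4\big(d-\beta(c^Tx^s)|x^s|^2\big)-\frac d\kappa\,\nu\,\partial h\,\Phi_h .
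\]

\begin{lemma}\label{slow}
There is $\omega>0$, depending only on $\beta$, such that for large $\kappa$ some real analytic $h$ satisfies, on $\mathcal G$,
\[
h=e_1/g_1+O(\nu),\qquad \partial h=O(1),\qquad R=O\big(|d|\,\nu e^{-\omega/\nu}\big).
\]
\end{lemma}
\begin{proof}
Define $\Psi(h)$ by the linear equations
\[
\Psi_{j+1}=\nu\,\partial h_j\Phi_h\ \ (j\le3),\qquad
G^T\Psi=1-\beta\nu(c^Th)h^Th-\kappa^{-1}\nu\,\partial h_4\Phi_h.
\]
Then $R_j=(d/\kappa)(h_{j+1}-\Psi_{j+1})$ for $j\le3$, and $R_4=d\,G^T(\Psi-h)$.

Let $\|\cdot\|_\varrho$ be the supremum norm on the complex polydisc of radius $\varrho\le1/2$ about $(1,0,1,0)$. There $|g_1|\ge1/2$. Put $h^0=e_1/g_1$. For a constant $C_1$ depending only on $\beta$ we have $\|\Psi(h^0)-h^0\|_{1/2}\le C_1\nu$ and, by Cauchy's estimate,
\[
\|\Psi(h)-\Psi(\tilde h)\|_{\varrho-\delta}\le C_1\nu\delta^{-1}\|h-\tilde h\|_\varrho
\]
whenever $0<\delta<\varrho$ and $h,\tilde h$ are holomorphic with $\|h\|_\varrho,\|\tilde h\|_\varrho\le3$.

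Take $\delta=2C_1\nu$ and $h^{j+1}=\Psi(h^j)$. By induction,
\[
\|h^{j+1}-h^j\|_{1/2-j\delta}\le C_1\nu2^{-j}\qquad\text{for }j\delta\le1/4;
\]
on these polydiscs the iterates are bounded by $2+2C_1\nu\le3$. Choose $h=h^j$ with $j=\lfloor1/(4\delta)\rfloor$, and $\omega=(\log2)/(8C_1)$. Since $\mathcal G$ lies in the polydisc of radius $1/8$, Cauchy's estimate also bounds $\partial h$.
\end{proof}

We call $(x,K)$ an \emph{entry point} with parameters $(\kappa,\vartheta)$ if the coordinates of $K/\kappa$ satisfy
\begin{equation}\label{entryK}
f_0=1,\qquad f_1=\vartheta\in(\tfrac34,\tfrac54),\qquad |\rho|<\eps^3,
\end{equation}
and $w^0=x-(d/K_1)e_1$ satisfies
\begin{equation}\label{entryx}
w^0\in\mathcal C,\qquad \frac{|d|}{2\kappa}<|w^0|<\eta\sqrt\kappa .
\end{equation}
The parameters are continuous functions of $K$, obtained by dividing $K(s)$ by $m(s)$. Hence the entry points form an open set.

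\begin{lemma}\label{quiet}
Let \eqref{hyp} hold, with $\eta$ small and $\kappa$ large, and start \eqref{loop} at an entry point with parameters $(\kappa,\vartheta)$. There are $r=4/\vartheta+O(\eps)$ in $(3,6)$ and a time $t_1$, with $\nu t_1=\eps r+O(\eps^2)$, at which
\[
|G-G_{\vartheta,r}|\le\eps^3,\qquad 2\eta\le|X|\le3\eta,\qquad \dist(X,\mathcal E(G))=O_\eps(\eta^3).
\]
On $[0,t_1]$ we have $G\in\mathcal G$ and $X=O_\eps(\eta)$.
\end{lemma}

\begin{proof}
\emph{Step 1: modal coordinates.} The eigenvalues of $\A(\kappa G)$ are the roots of $\kappa^{-1}s^4+G(s)$. Three of them, $\lambda_1',\bar\lambda_1',\lambda_3'$, are smooth in $(G,1/\kappa)$ and equal $\lambda,\bar\lambda,\lambda_3$ at $1/\kappa=0$. The fourth is $\lambda_4'=-\kappa g_4-\lambda_1'-\bar\lambda_1'-\lambda_3'$. In particular $\lambda_3',\lambda_4'\le-2$. The eigenvector matrix
\[
T=\big[v(\lambda_1'),\ v(\bar\lambda_1'),\ v(\lambda_3'),\ (\lambda_4')^{-3}v(\lambda_4')\big]
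\]
is smooth up to $1/\kappa=0$, where it is invertible and has last column $e_4$. So $T$, $T^{-1}$ and $\partial_GT$ are $O_\eps(1)$ on $\mathcal G$, and
\begin{equation}\label{Te4}
T^{-1}e_4=e_4+O_\eps(1/\kappa).
\end{equation}

Put $w=x-x^s$, $z=T^{-1}w$ and $U=|z_1|^2/\kappa$. Then $z_2=\bar z_1$ and $z_1=Z_G(w)+O_\eps(|w|/\kappa)$. Initially $w=w^0+O(\nu|w^0|)$. By \eqref{cone} and \eqref{entryx}, at $t=0$,
\[
\nu/144\le U\le\eta^2/2,\qquad |z_3|,|z_4|\le\chi|z_1|,
\]
for a constant $\chi=\chi(\eps)\ge1$. Define $r(t)$ by $(1+\eps r)^3=1+3\nu t$. Let $[0,t_1]$ be the maximal interval on which
\begin{equation}\label{boot2}
r(t)\le6,\quad |G-G_{\vartheta,r(t)}|\le\eps^3,\quad e^{-\omega/\nu}\le U\le\eta^2,\quad |z_3|,|z_4|\le2\chi|z_1|.
\end{equation}

On this interval $|w|=O_\eps(|z_1|)$, and $|R|\le\nu|z_1|$ by Lemma \ref{slow}. Subtracting the equation for $x^s$ from \eqref{loop} gives
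\[
\dot w=\A(\kappa G)w+R-\beta e_4\big[y|x|^2-(c^Tx^s)|x^s|^2\big]
-\frac d{\kappa^2}\,\partial h\,\big[yx-(c^Tx^s)x^s\big].
\]
The first bracket is $O_\eps(\kappa(\nu+U)|z_1|)$. The whole last term is $O_\eps((\nu+U)|z_1|)$. Moreover
\begin{equation}\label{Gdot}
\dot G=\nu\big(g_1^{-2}e_1+O(\eps^4)\big)+O_\eps\big(U+\sqrt{\nu U}\big),
\end{equation}
so $\dot T=O_\eps(\nu+U)$. By \eqref{Te4}, the factor $\kappa$ in the first bracket survives only in the equation for $z_4$. Thus
\begin{equation}\label{zdot}
\begin{aligned}
\dot z_1&=\lambda_1'z_1+O_\eps(\nu+U)|z_1|,\\
\dot z_j&=\lambda_j'z_j+O_\eps(\nu+U)|\lambda_j'||z_1|\qquad(j=3,4).
\end{aligned}
\end{equation}
For $j=3,4$, the ratio $\zeta_j=|z_j|/|z_1|$ therefore satisfies, almost everywhere,
$\dot\zeta_j\le-\frac12|\lambda_j'|\big(\zeta_j-C_\eps(\nu+\eta^2)\big)$. Hence
\begin{equation}\label{ratio}
\zeta_j\le\chi e^{-t}+C_\eps(\nu+\eta^2)<2\chi.
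\end{equation}

\emph{Step 2: the delay.} By \eqref{gamma}, \eqref{boot2} and \eqref{zdot}, for $\eta$ small and $\kappa$ large,
\begin{equation}\label{logU}
\frac d{dt}\log U=\eps^2\big(\vartheta r-2+O(\eps)\big).
\end{equation}
Since $\nu\,dt=\eps(1+\eps r)^2dr$ and $\nu\log U(0)=o(1)$, integration gives
\begin{equation}\label{entryexit}
\nu\log U=\eps^3\big(\tfrac12\vartheta r^2-2r+O(\eps)\big).
\end{equation}
The right side exceeds $-\omega/2$ for small $\eps$, because $\omega$ does not depend on $\eps$. So the lower bound on $U$ in \eqref{boot2} is never reached. Furthermore,
\[
\begin{array}{ll}
\frac d{dt}\log U\le-\eps^2/2&\text{while }r\le1,\\[2pt]
U\le\exp(-\eps^3/(4\nu))&\text{while }1\le r\le3,\\[2pt]
\frac d{dt}\log U\ge\eps^2/5&\text{while }r\ge3.
\end{array}
\]
As $U\le\eta^2$ and $t_1=O(1/\nu)$, it follows that
\[
\int_0^{t_1}\big(U+\sqrt{\nu U}\big)\,dt\le C_\eps\eta^2+o(1).
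\]
The curve $G_{\vartheta,r(t)}$ solves $\dot G=\nu g_1^{-2}e_1$, and starts within $\eps^4$ of $G(0)$. By \eqref{Gdot} and Gronwall's inequality,
\[
|G-G_{\vartheta,r(t)}|\le C\eps^4+C_\eps\eta^2+o(1)<\eps^3.
\]
Finally, $r=6$ would give $U>1$ by \eqref{entryexit}. The only way to leave \eqref{boot2} is therefore $U(t_1)=\eta^2$, with $3<r(t_1)<6$.

At that time \eqref{entryexit} gives $r=4/\vartheta+O(\eps)$. Also $t_1\to\infty$ as $\kappa\to\infty$, so \eqref{ratio} gives
\[
X(t_1)=2\re\big(z_1v(\lambda)\big)/\sqrt\kappa+O_\eps(\eta^3)+o(1).
\]
The first term lies in $\mathcal E(G)$ and has norm $(2\sqrt2+O(\eps))\eta$. This proves the lemma.
\end{proof}

\subsection{The return map}
\begin{lemma}\label{cycle}
Fix $\eps$ small and then $\eta$ small. There are $\kappa_*$ and an open neighbourhood $\mathcal W$ of $c^0$ with the following property. Let $c\in\mathcal W$ and $\kappa>\kappa_*$, and let \eqref{hyp} hold. A solution of \eqref{loop} that starts at an entry point with parameters $(\kappa,\vartheta)$ reaches, at some time $t^+$, an entry point with parameters
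\begin{equation}\label{map}
\kappa^+=\kappa\Big(1+\frac{2\eps}\vartheta+O(\eps^2)\Big),\qquad
\vartheta^+=\vartheta+2\eps\Big(\frac1{\vartheta^2}-1\Big)+O(\eps^2).
\end{equation}
On $[0,t^+]$ we have $K/\kappa=(1,0,1,0)^T+O(\eps)$, and
\begin{equation}\label{size}
\nu t^+=\frac{4\eps}\vartheta+O(\eps^2),\qquad
\max_{[0,t^+]}|x|^2=\kappa\Big(\frac{4\eps(1+e^{-\pi})}\vartheta+O(\eps^2)\Big).
\end{equation}
\end{lemma}

\begin{proof}
Take any sequence of such solutions with $\kappa\to\infty$ and $c\to c^0$. It suffices to prove the conclusions along a subsequence, with constants that do not depend on the sequence.

Apply Lemma \ref{quiet}, and pass to a subsequence along which $\vartheta$, $r$, $X(t_1)$ and $G(t_1)$ converge. At the limit point $F=O_\eps(\eta^3)$. Since $\partial F/\partial X_4\ge\eps/2$ near $X=0$, we can achieve $F=0$ by changing $X_4$ by $O_\eps(\eta^3)$. For small $\eta$ the new point satisfies the hypotheses of Lemma \ref{burst}. Let $(\bar X,\bar G)$ be the solution of \eqref{limit} starting there. Fix $t_2>0$, later than the maximum of $|\bar X|$, such that
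\[
|\bar X(t_2)|<\eta/2,\qquad |\bar G(t_2)-G_\infty|<\eps^5.
\]

We compare \eqref{scaled} on $[t_1,t_1+t_2]$ with this solution by the usual singular perturbation argument \cite{kko}, measuring time from $t_1$. Let $\Delta=|X_4-\bar X_4|$, and let $S$ be the distance between the other seven components. Initially $S=o(1)$ and $\Delta=O_\eps(\eta^3)$. In a tube of radius $\eps/C$ about the limit solution, $\partial F/\partial X_4\ge\eps/8$. In that tube, almost everywhere,
\[
\kappa^{-1}\dot\Delta\le-\tfrac\eps8\Delta+CS+o(1),\qquad \dot S\le C(S+\Delta)+o(1).
\]
Gronwall's inequality for $S+8C\Delta/(\eps\kappa)$ gives $S=o(1)$. Then $\Delta(t)\le\Delta(0)e^{-\eps\kappa t/8}+o(1)$. So the solution stays in the tube, and at $t^+=t_1+t_2$ it converges to $(\bar X(t_2),\bar G(t_2))$.

Put $\kappa^+=\kappa f_0$ and $\vartheta^+=f_1/f_0$, using the coordinates of $G(t^+)$. By \eqref{after},
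\[
\kappa^+/\kappa=1+\eps r/2+O(\eps^2),\qquad
\vartheta^+=\vartheta+\eps\big(r^2/8-\vartheta r/2\big)+O(\eps^2).
\]
Substituting $r=4/\vartheta+O(\eps)$ gives \eqref{map}. The bound on $K/\kappa$ and \eqref{size} follow from Lemmas \ref{burst} and \ref{quiet}, since $\nu t_2\to0$.

It remains to check that we have reached an entry point. By \eqref{map},
$\vartheta^+-1=(\vartheta-1)\big(1-2\eps(\vartheta+1)/\vartheta^2\big)+O(\eps^2)$, so
\begin{equation}\label{contract}
|\vartheta^+-1|\le(1-2\eps)|\vartheta-1|+C\eps^2<\tfrac14.
\end{equation}
Also $\rho=O(\eps^4)$ at $t^+$, so \eqref{entryK} holds. Finally $w^0/\sqrt\kappa$ converges to $\bar X(t_2)$, which is a nonzero vector of the open cone $\mathcal C$ with norm less than $\eta/2$. This gives \eqref{entryx}.
\end{proof}

\subsection{Instability of the closed-loop adaptive system}
Let $\mathcal R$ be the set of $\widehat a$ for which $\A(\widehat a)$ is Hurwitz, $c\in\mathcal W$ and $|c-c^0|<\eps^4$. It is open, and it is nonempty by Lemma \ref{weights}. Let $\mathcal K$ be the open set of $K$ that satisfy \eqref{entryK} with $\kappa>\kappa_*$. On this set $\gamma=-2\eps^2+O(\eps^3)$. After increasing $\kappa_*$, Step 1 of Lemma \ref{quiet} shows that $\A(K)$ is Hurwitz. Also $(0,K)$ is an entry point for every $K\in\mathcal K$ and $0<|d|\le D$. As the open set of initial conditions we take all entry points with $\kappa>\kappa_*$.

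Let $\ell=0$. Then \eqref{hyp} holds for every $\kappa$, and Lemma \ref{cycle} can be iterated forever. We obtain entry times $\tau_j$ and parameters $(\kappa_j,\vartheta_j)$, with $\kappa_j$ growing geometrically. By \eqref{contract}, $\vartheta_j=1+O(\eps)$ for large $j$. By \eqref{map} and \eqref{size},
\[
\kappa_{j+1}^3-\kappa_j^3=\big(\tfrac32+O(\eps)\big)d^2(\tau_{j+1}-\tau_j).
\]
Summing this and using \eqref{size} again, we find that for all large $t$
\[
K(t)=\big(\tfrac32d^2t\big)^{1/3}\big((1,0,1,0)^T+O(\eps)\big),
\]
\[
\max_{\tau\le t}|x(\tau)|^2=4\eps(1+e^{-\pi})\big(\tfrac32d^2t\big)^{1/3}(1+O(\eps)).
\]
Undoing the normalization proves (i).

Now let $\ell>0$ and $\kappa_\ell=(\eps^4d^2/(2\ell))^{1/3}$. For small $\ell$, the initial value of $\kappa$ is less than $\kappa_\ell$, and \eqref{hyp} holds whenever $\kappa\le\kappa_\ell$. Lemma \ref{cycle} can be iterated as long as $\kappa_j\le\kappa_\ell$. The last such cycle has $\kappa_j\ge\kappa_\ell/2$, so $\sup|x|^2\ge\eps\kappa_\ell$ by \eqref{size}. This proves (ii). \hfill$\Box$

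\section{Proof of the growth bounds}
We now prove Theorem \ref{upper}, with constants as in its statement. Put
\[
\phi_0=a_0+b\theta_0-\widehat a,\qquad \phi_j=a_j-a_0+b\theta_j\quad(j\ge1).
\]
Along a Filippov solution, almost everywhere,
\begin{equation}\label{err}
\dot x=\widehat Ax+e_n\Big(\sum_i\sigma_id_i-\Big(\phi_0+\sum_{j\ge1}\sigma_j\phi_j\Big)^Tx-b\beta y|x|^2\Big).
\end{equation}
As in \cite{source}, we use
\[
V=x^TPx+\frac{|\phi_0|^2}{b\alpha}+\sum_{j\ge1}\frac{|\phi_j|^2}{b\alpha'}.
\]
The terms $y\phi_j^Tx$ cancel in $\dot V$, whatever the weights. Since $\phi_j-b\theta_j$ is constant, $-2b\phi_j^T\theta_j\le-|\phi_j|^2+C$. With $\ell P\le Q$ this gives
\[
\dot V\le-\ell V+C\ell+C|y|.
\]
The gain $\theta_0$ is active in every mode, and it records the energy of $y$:
\begin{equation}\label{record}
\alpha\int_0^te^{-\ell(t-\tau)}y^2\,d\tau=c^T\theta_0(t)-e^{-\ell t}c^T\theta_0(0)\le C(1+V(t))^{1/2}.
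\end{equation}
By the Cauchy--Schwarz inequality,
\[
V(t)\le C+C\int_0^te^{-\ell(t-\tau)}|y|\,d\tau\le C+Ct_\ell^{1/2}(1+V(t))^{1/4}.
\]
Hence $V(t)\le C(1+t_\ell)^{2/3}$. This proves global existence and the first bound.

By Lemma \ref{weights}, $(x_1,\dots,x_{n-1})$ is the state of a stable linear filter with input $y$, and $x_n$ is a linear combination of this state and $y$. Therefore
\[
\int_0^t|x|^2\le C\Big(1+\int_0^ty^2\Big),\qquad
\max_{[0,t]}|x|\le C(1+y_*),\quad\text{where } y_*=\max_{[0,t]}|y|.
\]
For $\ell=0$, the first inequality and \eqref{record} give the integral bound.

Finally let $\beta>0$. We may suppose $y_*\ge\max(1,2|y(0)|)$. At almost every time in $[0,t]$ at which $|y|\ge y_*/2$, equation \eqref{err} and $|x|\ge|y|/|c|$ give
\[
y\dot y\le C(1+t_\ell)^{1/3}y_*^2-\frac{c_nb\beta}{16|c|^2}\,y_*^4 .
\]
The right side cannot be negative, because $|y|$ rises from $y_*/2$ to $y_*$. Thus $y_*^2\le C(1+t_\ell)^{1/3}$, and the bound on $x$ follows. \hfill$\Box$

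\section{Conclusions}
We have shown that passivity does not keep the plant state of a model reference adaptive regulator bounded under a constant input. For open sets of stable fourth-order plants and reference models, with zero reference, an arbitrarily small affine term causes bursts of height $t^{1/6}$. With proportional-integral adaptation this rate is the worst possible for the PWA regulation problem considered here, and a small leakage $\ell$ only limits the peak in the examples to order $\ell^{-1/6}$. Whether plants of order two or three can behave in this way, and how noise changes the bursts, is not decided here.

\end{document}
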